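# Relative-Error Nash Equilibria in Multi-Adversarial Team Games: An FPTAS for Payoffs of One Sign and Hardness for Mixed Signs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Multi-Adversarial Team Game (MATG), teammates who randomise independently face several independent adversaries. The known approximation schemes for Nash equilibria of these games have additive error and take time polynomial in the *magnitude* of the payoffs. They say little when equilibrium payoffs are exponentially small, as escape probabilities in large search games are. We give a fully polynomial-time approximation scheme (FPTAS) with *multiplicative* error. If all adversary payoffs have the same sign and expected payoffs are efficiently computable, it finds a profile in which no player can gain more than an $\varepsilon$ fraction of its own absolute payoff. Its running time is polynomial in $1/\varepsilon$, the size of the game and the *bit length* of the payoffs. With mixed signs the problem is CLS-hard for every $\varepsilon<1$, even with at most two actions per player. The algorithm also applies to discounted Markov games with many adversaries in which only the team affects the transitions. There it computes additive approximate Markov perfect equilibria in time polynomial in the logarithm of the effective horizon.

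## KEYWORDS

Multi-Adversarial Team Games; Nash Equilibria; Relative Error; FPTAS; Markov Games

## 1 INTRODUCTION

Adversarial team games [18] oppose a single adversary to a team whose members share a payoff but cannot correlate their actions. Anagnostides et al. [2] showed that an additive $\varepsilon$-Nash equilibrium (NE) of such a game can be computed in time polynomial in $1/\varepsilon$. Maddila, Sabbadin and Vinyals [14] extended this to MATGs, which have many independent adversaries, with anti-poaching and hider-seeker games as motivation.

Both schemes are pseudo-polynomial: their running time is polynomial in the ratio of the largest payoff to the permitted error. This matters in the motivating applications. If many seekers each have a chance of detecting a hider, the escape probability is exponentially small, and grossly suboptimal play passes the additive test. The same happens when a rare event carries a very large loss, or when one adversary has far less at stake than another. In these cases the error should be measured against the payoffs that players actually receive. Running an additive scheme to that accuracy gives only an exponential time bound.

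This paper therefore asks: *Can equilibria of MATGs be approximated to relative error in time polynomial in the bit length of the payoffs?*

**Related work.** The schemes of [2, 14] need $\mathrm{poly}/\varepsilon^4$ iterations. Hollender, Maystre and Nagarajan [11] obtain a $1/\varepsilon^2$ dependence for polymatrix games with independent adversaries, again with additive error. Exponentially small additive error is CLS-hard to achieve [2, 11], and letting the adversaries interact as a second team makes the problem PPAD-hard [3, 5]. In general bimatrix games, well-supported equilibria with constant relative error are already PPAD-hard [7]. Relative error is easy in the two classes that team games combine. Two-player zero-sum games are linear programs, and in identical-interest games it suffices to follow large relative improvements, as in Orlin, Punnen and Schulz [15]. To our knowledge, no multiplicative scheme was known for the combination, even with one adversary.

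For team Markov games with one adversary and arbitrary transitions, the algorithm of [12] is polynomial in the effective horizon $1/(1-\gamma)$. Two-player zero-sum games with a single controller are linear programs [16], and a recent preprint [4] approximates the values of general two-player zero-sum stochastic games in polynomial time. In general-sum single-controller games, even stationary coarse correlated equilibria are PPAD-hard [8].

**Original contributions.** We assume throughout that expectations under product strategies are efficiently computable.

*First*, we give a multiplicative FPTAS for MATGs whose adversary payoffs are all nonnegative or all nonpositive (Theorem 3). Each adversary is guaranteed accuracy on its own scale. For arbitrary signs, the algorithm achieves error relative to *expected absolute payoffs*, given access to these. The team then incurs a further additive error that can be made exponentially small (Theorem 2).

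*Second*, we treat Markov games with many adversaries in which only the team affects the transitions. We compute additive approximate Markov perfect equilibria in time polynomial in $\log(1/(1-\gamma))$ (Theorem 8). This gives a sufficient condition for the tractability asked about in the conclusion of [14].

*Third*, we show that with mixed signs, multiplicative $\varepsilon$-NE are CLS-hard for every $\varepsilon<1$ (Theorem 9). Neither zero-sum nor identical-interest games have this obstruction.

The main algorithmic difficulty is the choice of step. A small additive change of strategy can multiply a payoff by an exponential factor. A small multiplicative change is safe, but it cannot detect a profitable action whose current probability is exponentially small. We take multiplicative steps and add a logarithmic barrier, weighted separately for each adversary action by the amount at stake under that action. The barrier's contribution then cancels the exponential loss in passing from small steps to arbitrary deviations.

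The ingredients have precedents. These are trust-region linearisation of max-type objectives [6], steps in logarithmic coordinates [13], and logarithmic barriers for nonconvex programs [19] and for policy optimisation [1]. Our linear program is a localised relative of the extension program of [2, 14, 18].

## 2 MULTI-ADVERSARIAL TEAM GAMES

We follow [14], but do not normalise payoffs. An MATG $\Gamma$ has teammates $i\in\{1,\dots,n\}$ with finite action sets $\mathcal A_i$, and adversaries $j\in\{1,\dots,m\}$ with finite action sets $\mathcal B_j$. Write $\mathcal A=\prod_i\mathcal A_i$ and $K=\sum_i|\mathcal A_i|$. Adversary $j$ maximises $U_j:\mathcal A\times\mathcal B_j\to\mathbb Q$, and every teammate minimises $U=\sum_jU_j$.

Mixed profiles are $x\in\mathcal X=\prod_i\Delta(\mathcal A_i)$ and $y\in\prod_j\Delta(\mathcal B_j)$. Functions of actions are extended to them by expectation. The description length $|\Gamma|$ is taken to be at least $K+\sum_j|\mathcal B_j|$.

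The *gap* of teammate $i$ is $U(x,y)-\min_{x_i'}U(x_i',x_{-i},y)$. The gap of adversary $j$ is $\max_bU_j(x,b)-U_j(x,y_j)$. In an additive $\varepsilon$-NE, all gaps are at most $\varepsilon$.

**Definition 1 (Multiplicative NE).** A profile $(x,y)$ is a *multiplicative $\varepsilon$-NE* if every teammate has gap at most $\varepsilon|U(x,y)|$ and every adversary $j$ has gap at most $\varepsilon|U_j(x,y_j)|$.

We call $\Gamma$ *one-signed* if $U_j\ge0$ for all $j$, or $U_j\le0$ for all $j$. The first case describes damage done by the adversaries. The second describes rewards for catching them.

To handle both cases together, fix *stakes* $W_j:\mathcal A\times\mathcal B_j\to\mathbb Q$ with $W_j\ge|U_j|$ on pure profiles, and put $W=\sum_jW_j$. The main choice is $W_j=|U_j|$, for which $W_j(x,y_j)$ is the expected absolute payoff. Let $R\ge1$ be a known bound on $\sum_j\max W_j$.

**Definition 2 (Stake NE).** A profile $(x,y)$ is an *$(\varepsilon,\delta)$-stake NE* if the following two conditions hold. For every $x'\in\mathcal X$ that differs from $x$ in one teammate's strategy,

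$$U(x,y)-U(x',y)\le\varepsilon\big(W(x,y)+W(x',y)\big)+\delta. \tag{1}$$

For every $j$, every $b$ in the support of $y_j$ and every $b'\in\mathcal B_j$,

$$U_j(x,b')-U_j(x,b)\le\varepsilon\big(W_j(x,b)+W_j(x,b')\big). \tag{2}$$

**Example.** A hider and $n$ seekers each choose one of two sites. The hider's payoff is its escape probability $2^{-k}$, where $k$ is the number of seekers at its site. Put $n/3$ seekers at the first site, and put the other seekers and the hider at the second. This is an additive $\varepsilon$-NE once $n\ge3\log_2(1/\varepsilon)$. Yet the hider can multiply its payoff by $2^{n/3}$, and one seeker can halve the team's loss.

## 3 FPTAS FOR RELATIVE-ERROR NE IN MATGS

This section presents the algorithm, MATG Relative Descent (MATG-RD), and states the main theorems.

**Assumption 1 (Polynomial expectations).** For rational $x$, the numbers $U_j(x,b)$ and $W_j(x,b)$ can be computed exactly in time polynomial in $|\Gamma|$ and the bit length of $x$.

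For one-signed games with $W_j=|U_j|$, this is the assumption made in [2, 14]. For explicit payoff tables with $W_j=|U_j|$, it always holds.

We describe the algorithm in notation that will also cover Markov games. Let $\mathcal X$ be a product of simplices with $K$ coordinates $x_e$ in total. For a power of two $\xi\le1/K$, put

$$\mathcal X_\xi=\{x\in\mathcal X: x_e\ge\xi\ \text{ for all } e\},\qquad \|h\|_x=\max_e|h_e|/x_e.$$

A *$D$-ratio* is a function $P/Q$, where $P$ and $Q\not\equiv0$ are polynomials of degree at most $D$ with nonnegative coefficients.

A *system* has finitely many groups $g$, each with a finite set of actions $b$. It has functions $u_{gb}(x)$ and $w_{gb}(x)$, and one function $\pi_e(x)$ for each coordinate $e$. For integers $D,\Lambda\ge1$, we require:

- **(C1)** On the relative interior of $\mathcal X$, each of $w_{gb}+u_{gb}$, $w_{gb}-u_{gb}$ and $\pi_e$ agrees with a $D$-ratio.
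- **(C2)** On $\mathcal X_\xi$, we have $2^{-\Lambda}\le\pi_e\le1$ and $\sum_g\max_bw_{gb}\le R$.
- **(C3)** These functions, and their derivatives in directions tangent to $\mathcal X$, can be evaluated exactly at rational points in polynomial time.

An MATG satisfying Assumption 1 gives a system with one group per adversary:

$$u_{jb}(x)=U_j(x,b),\qquad w_{jb}(x)=W_j(x,b),\qquad \pi_e(x)=x_e, \tag{3}$$

with $D=n$ and $\Lambda=\log_2(1/\xi)$. Condition (C1) holds because $W_j\pm U_j\ge0$ on pure profiles. Condition (C3) holds because the partial derivative of $U_j(x,b)$ in $x_i(a)$ is $U_j(a,x_{-i},b)$, and likewise for $W_j$.

Given rationals $\varepsilon,\delta\in(0,1]$, whose encodings count as part of the input, set

$$\mu=\frac{\varepsilon}{2K\Lambda},\qquad \eta=\frac{\mu}{640D^2},\qquad \kappa=8D\eta,\qquad \delta_0=2^{-\Lambda}\delta. \tag{4}$$

Then $\mu K\le\varepsilon/2$, $\kappa\le\varepsilon/160$ and $10\kappa^2/\eta=\mu$. The *barrier* is

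$$\beta(x)=-\mu\sum_e\ln\pi_e(x),$$

and it lies in $[0,\varepsilon/2]$ on $\mathcal X_\xi$.

At the iterate $x^t$, the algorithm computes a rational $\hat\beta_t\in[0,\varepsilon/2]$ within $\eta^2$ of $\beta(x^t)$. It approximates each function $u_{gb}+\beta w_{gb}$ by the affine function

$$\ell^t_{gb}(h)=u_{gb}+\hat\beta_tw_{gb}+\big(\nabla u_{gb}+\hat\beta_t\nabla w_{gb}+w_{gb}\nabla\beta\big)\cdot h, \tag{5}$$

with all coefficients evaluated at $x^t$. It then solves

$$z_t=\min_{h\in H_t}\sum_g\max_b\ell^t_{gb}(h),\qquad H_t=\{h:\ x^t+h\in\mathcal X_\xi,\ \|h\|_{x^t}\le\eta\}. \tag{6}$$

This is a linear program with one extra variable $\zeta_g$ per group and constraints $\zeta_g\ge\ell^t_{gb}(h)$. Let $h^t$ be optimal, and let $y^t_g(b)$ be optimal multipliers of these constraints. A subscript $y$ denotes a weighted sum, as in $\ell^t_y=\sum_{g,b}y_g(b)\ell^t_{gb}$. By LP duality, each $y^t_g$ is a probability distribution supported on $\arg\max_b\ell^t_{gb}(h^t)$, and

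$$\ell^t_{y^t}(h)\ge\ell^t_{y^t}(h^t)=z_t\qquad\text{for all }h\in H_t. \tag{7}$$

Iterates are rounded to keep their bit length bounded. Let $N$ be the least power of two with $N\ge K/(\xi\eta^2)$. In each simplex, *Round* lowers every coordinate to a multiple of $1/N$ and adds the deficit to the first coordinate. This preserves $\mathcal X_\xi$ and moves each coordinate by at most $\xi\eta^2$.

> **Algorithm 1: MATG-RD**
>
> 1. Let $x^0$ be uniform in every simplex.
> 2. For $t=0,1,2,\dots$:
>    - (a) Solve (6) to obtain $h^t$, $y^t$ and $z_t$.
>    - (b) If $t\ge1$ and $z_{t-1}-z_t<\kappa^2(|z_t|+\delta_0)$, return $(x^t,y^t)$.
>    - (c) Set $x^{t+1}=\mathrm{Round}(x^t+h^t)$.

**Proposition 1.** *For a system satisfying (C1)–(C3), each iteration takes time polynomial in the input size, $\Lambda$, $\log D$ and $\log(1/\xi)$.*

*Proof.* Every iterate after the first has denominator $N$. By (C3), the coefficients of (5) are rationals computable in polynomial time. Logarithms enter only through $\hat\beta_t$, where accuracy $\eta^2$ suffices. Program (6) therefore has polynomial size. ∎

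**Theorem 2 (Arbitrary signs).** *Under Assumption 1, for every MATG and all $\varepsilon,\delta\in(0,1]$, MATG-RD with a suitable $\xi$ returns an $(\varepsilon,\delta)$-stake NE after*

$$O\big(n^2K^2\varepsilon^{-2}\log^3(2KR/\delta)\big)$$

*iterations. The running time is $\mathrm{poly}(|\Gamma|,1/\varepsilon,\log(R/\delta))$.*

**Theorem 3 (Multiplicative FPTAS).** *Let $\Gamma$ be a one-signed MATG that satisfies Assumption 1 with $W_j=|U_j|$. Suppose its nonzero payoffs have absolute values in $[2^{-L},2^L]$, for a given integer $L$. For every $\varepsilon\in(0,1]$, a multiplicative $\varepsilon$-NE can be computed deterministically in time $\mathrm{poly}(|\Gamma|,L,1/\varepsilon)$. If the payoffs are nonpositive, the number of iterations is at most $\mathrm{poly}(K,1/\varepsilon)$, independently of $m$ and $L$.*

For payoffs in $[0,1]$, a multiplicative $(\varepsilon/m)$-NE is an additive $\varepsilon$-NE. Theorem 3 therefore implies the existence of the additive schemes of [2, 14]. By the hardness result of [2], its dependence on $1/\varepsilon$ cannot be made polylogarithmic unless CLS is solvable in polynomial time.

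## 4 PROOF OF THE MAIN THEOREMS

Section 4.1 shows that the error of each model (5) is small relative to its own stake. Section 4.2 bounds the number of iterations. Section 4.3 turns the stopping rule into a guarantee against large deviations. These three steps hold for any system satisfying (C1) and (C2). Section 4.4 applies them to MATGs.

### 4.1 Accuracy of the linear models

We omit the subscripts $g,b$ where possible.

**Lemma 4.** *Let $x\in\mathcal X_\xi$, let $h$ be tangent to $\mathcal X$, and put $c=2D\|h\|_x$. With primes denoting derivatives at $x$ along $h$,*

$$|u'|,|w'|\le cw,\qquad |u''|,|w''|\le2c^2w,\qquad |\beta'|\le c,\qquad|\beta''|\le c^2.$$

*Proof.* A monomial $P$ of degree at most $D$ satisfies $|P'|\le(c/2)P$ and $|P''|\le(c/2)^2P$. Nonnegative combinations of monomials inherit both bounds. For a nonzero such combination, $|(\ln P)'|\le c/2$ and $|(\ln P)''|\le c^2/2$.

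Hence every nonzero $D$-ratio $q$ satisfies $|(\ln q)'|\le c$ and $|(\ln q)''|\le c^2$. It follows that $|q'|\le cq$ and $|q''|\le2c^2q$, which also hold for $q\equiv0$.

The functions $w$ and $u$ are the sum and difference of the $D$-ratios $(w\pm u)/2$, which gives their bounds. The bounds on $\beta$ follow by taking $q=\pi_e$ and using $\mu K\le1$. ∎

**Lemma 5.** *For all $g$ and $b$:*

*(a) $|\ell^t_{gb}(h)-u_{gb}(x^t)|\le\varepsilon\,w_{gb}(x^t)$ for all $h\in H_t$.*

*(b) $\ell^{t+1}_{gb}(0)\le\ell^t_{gb}(h^t)+8\kappa^2\,w_{gb}(x^{t+1})$ if iteration $t$ does not return.*

*Proof.* (a) Here $c\le\kappa$. By Lemma 4, the difference is at most $(\hat\beta_t+3\kappa)w(x^t)\le\varepsilon w(x^t)$.

(b) Write $x=x^t$, $x^+=x^{t+1}$, $\tilde h=x^+-x$ and $f=u+\beta w$. Rounding gives $\|\tilde h-h^t\|_x\le\eta^2$, so $\|\tilde h\|_x\le2\eta$.

At every point of the segment from $x$ to $x^+$, the local norm of $\tilde h$ is at most $4\eta$. Lemma 4 thus applies along the segment with $c\le\kappa$. In particular, $w\le e^\kappa w(x^+)\le2w(x^+)$ on the segment, and

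$$|f''|=|u''+\beta w''+2\beta'w'+\beta''w|\le7\kappa^2w\le14\kappa^2w(x^+).$$

Taylor's theorem gives

$$f(x^+)\le f(x)+\nabla f(x)\cdot\tilde h+7\kappa^2w(x^+).$$

Three smaller errors remain:

- Replacing $\tilde h$ by $h^t$ costs at most $3\cdot2D\eta^2w(x)\le12D\eta^2w(x^+)$.
- Replacing $\beta(x)$ by $\hat\beta_t$ costs at most $\eta^2|w(x)+\nabla w(x)\cdot h^t|\le4\eta^2w(x^+)$.
- Replacing $f(x^+)$ by $\ell^{t+1}(0)$ costs at most $\eta^2w(x^+)$.

Their sum is at most $17D\eta^2w(x^+)\le\kappa^2w(x^+)$. ∎

Since $|u|\le w$, Lemma 5(a) and (7) imply

$$|z_t|\le2w_{y^t}(x^t)\le2R. \tag{8}$$

### 4.2 Bounding the number of iterations

The values $z_t$ may change sign, so we measure progress by

$$\psi(z)=\operatorname{sign}(z)\ln(1+|z|/\delta_0).$$

**Lemma 6.** *If iteration $t\ge1$ does not return, then $\psi(z_{t-1})-\psi(z_t)\ge\kappa^2/2$. Consequently, MATG-RD performs at most $2+4\kappa^{-2}\ln(1+2R/\delta_0)$ iterations.*

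*Proof.* Put $a=|z_t|+\delta_0$. As the stopping test fails, $z_{t-1}\ge z_t+\kappa^2a$. On the interval $[z_t,z_t+\kappa^2a]$ we have $\psi'(z)=1/(|z|+\delta_0)\ge1/(2a)$. Since $\psi$ is increasing, the first claim follows. The second follows because $|\psi(z_t)|\le\ln(1+2R/\delta_0)$ by (8). ∎

### 4.3 From the stopping rule to large deviations

**Definition 3 (Linear deviation).** Let $x,x'\in\mathcal X_\xi$, and put $\lambda=\sum_e\pi_e(x')/\pi_e(x)$. We call $x'$ a *linear deviation* from $x$ if some direction $h$ satisfies:

- (i) $\|h\|_x\le\lambda$ and $x+h/\lambda\in\mathcal X_\xi$;
- (ii) $\nabla q(x)\cdot h=q(x')-q(x)$ for every $q$ among the functions $u_{gb}$, $w_{gb}$ and $\pi_e$.

The number $\lambda$ can be exponentially large. The next proof shows that the barrier cancels it.

**Proposition 7.** *Let $(x,y)$ be the output of MATG-RD.*

*(a) If $y_g(b)>0$, then $u_{gb'}(x)-u_{gb}(x)\le\varepsilon(w_{gb}(x)+w_{gb'}(x))$ for all $b'$.*

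*(b) Every linear deviation $x'$ from $x$ satisfies*

$$u_y(x)-u_y(x')\le\varepsilon\big(w_y(x)+w_y(x')\big)+\delta/2.$$

*Proof.* Let $t\ge1$ be the last iteration.

(a) We have $\ell^t_{gb}(h^t)\ge\ell^t_{gb'}(h^t)$. Apply Lemma 5(a) to both sides.

(b) Sum Lemma 5(b) for the step from $t-1$ to $t$, with weights $y$. Since $\ell^{t-1}_y(h^{t-1})\le z_{t-1}$, we obtain

$$\ell^t_y(0)\le z_{t-1}+8\kappa^2w_y(x).$$

Let $G$ be the gradient of the affine function $\ell^t_y$. By (7), the stopping test and (8), every $\bar h\in H_t$ satisfies

$$G\cdot\bar h\ \ge\ z_t-z_{t-1}-8\kappa^2w_y(x)\ \ge\ -\kappa^2\big(10w_y(x)+\delta_0\big). \tag{9}$$

Take $h$ and $\lambda$ from Definition 3. By (i) and convexity, $\eta h/\lambda\in H_t$. Since $10\kappa^2/\eta=\mu$, inequality (9) gives

$$G\cdot h\ge-\lambda\mu\,w_y(x)-\lambda\mu\delta_0/10. \tag{10}$$

By (ii), $\nabla\beta(x)\cdot h=-\mu(\lambda-K)$, and so

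$$G\cdot h=u_y(x')-u_y(x)+\hat\beta_t\big(w_y(x')-w_y(x)\big)-\mu(\lambda-K)\,w_y(x). \tag{11}$$

The term $-\lambda\mu\,w_y(x)$ occurs in both (10) and (11), and cancels. Hence

$$u_y(x)-u_y(x')\le\hat\beta_t\,w_y(x')+\mu K\,w_y(x)+\lambda\mu\delta_0/10.$$

Both $\hat\beta_t$ and $\mu K$ are at most $\varepsilon/2$. By (C2), $\lambda\le K2^\Lambda$, so the last term is at most $\mu K\delta/10\le\delta/2$. ∎

### 4.4 Application to MATGs

Consider the system (3). If $x'\in\mathcal X_\xi$ differs from $x$ in one teammate's strategy, it is a linear deviation with $h=x'-x$. Indeed, (ii) is multilinearity. For (i), some coordinate has $x'_e\ge x_e$, so $\lambda\ge1$. Also $|h_e|/x_e\le\max(1,x'_e/x_e)\le\lambda$ for every $e$.

An arbitrary deviation $x'$ of teammate $i$ is moved into $\mathcal X_\xi$ by setting

$$x''_i=(1-|\mathcal A_i|\xi)\,x'_i+\xi\mathbf 1,\qquad x''_{-i}=x_{-i}. \tag{12}$$

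This changes the teammate's strategy by at most $K\xi$ in total variation.

*Proof of Theorem 2.* Let $\xi$ be the largest power of two not exceeding $\delta/(6KR)$. Proposition 7(a) is condition (2).

For (1), apply Proposition 7(b) to $x''$. Passing from $x''$ back to $x'$ changes $U$ by at most $2K\xi R$ and $W$ by at most $K\xi R$. The extra error is at most $3K\xi R\le\delta/2$.

Finally, $\kappa^{-1}=160nK\Lambda/\varepsilon$, and both $\Lambda$ and $\ln(1+2R/\delta_0)$ are $O(\log(2KR/\delta))$. Lemma 6 and Proposition 1 give the stated bounds. ∎

*Proof of Theorem 3.* Take $R=m2^L$ and run the algorithm with accuracy $\varepsilon'=\varepsilon/10$. The parameters $\xi$ and $\delta$ are chosen below. Since the game is one-signed, $W_j=|U_j|$ and $W=|U|$ hold for mixed profiles too.

*Adversaries.* Let $\Delta_j$ be the gap of adversary $j$. Average Proposition 7(a) over $b\sim y_j$, with $b'$ a best response. This gives $\Delta_j\le\varepsilon'(2|U_j(x,y_j)|+\Delta_j)$, and hence $\Delta_j\le\varepsilon|U_j(x,y_j)|$.

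*Team, nonnegative payoffs.* Apply Theorem 2 with $\delta=\varepsilon'2^{-L}/(2|\mathcal A|)$. Note that $\log_2|\mathcal A|\le K$. Let $a^*$ consist of a most likely action of each teammate under $x$. It has probability at least $1/|\mathcal A|$.

If $U_j(a^*,b)=0$ for all $j$ and $b$, then $(a^*,y)$ is an exact NE, and we output it instead. Otherwise $U_j(x,b)\ge2^{-L}/|\mathcal A|$ for some $j$ and $b$. The bound on $\Delta_j$ then gives

$$U(x,y)\ge U_j(x,y_j)\ge2^{-L}/(2|\mathcal A|),$$

so $\delta\le\varepsilon'U(x,y)$. A profitable deviation has $W(x',y)\le W(x,y)$. Thus (1) bounds each teammate's gap by $3\varepsilon'U(x,y)$.

*Team, nonpositive payoffs.* Now the team maximises $W=-U$. Let $\xi$ be the largest power of two not exceeding $\varepsilon'/K$, and put $\delta=\varepsilon'\xi^n2^{-L}$.

If $W(x,y)=0$, then $W(\cdot,y)\equiv0$ because $x$ has full support. All team gaps are then zero.

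Otherwise, some adversary $j$ has a supported action $b$ with $W_j(x,b)>0$. By Proposition 7(a), $W_j(x,b')>0$ for every $b'$. Each of these numbers is then at least $\xi^n2^{-L}$, so $\delta\le\varepsilon'W(x,y)$. For any unilateral deviation $x'$, definition (12) gives $W(x'',y)\ge(1-\varepsilon')W(x',y)$. Proposition 7(b) applied to $x''$ yields

$$(1-\varepsilon')^2\,W(x',y)\le(1+2\varepsilon')\,W(x,y).$$

Hence $W(x',y)\le(1+5\varepsilon')W(x,y)$, as required.

In both cases Lemma 6 and Proposition 1 give polynomial running time. It remains to prove the sharper iteration bound for nonpositive payoffs. By Lemma 5(a), $-z_t$ is within a factor $1\pm\varepsilon'$ of $\sum_j\min_bW_j(x^t,b)$. Also $W_j(x^t,b)\le|\mathcal A|\,W_j(x^0,b)$, since $x^0$ is uniform. Therefore $0\le-z_t\le2|\mathcal A|\,(-z_0)$, and $\psi(z_0)-\psi(z_t)\le\ln(2|\mathcal A|)$. By Lemma 6 there are at most $2+2\kappa^{-2}\ln(2|\mathcal A|)$ iterations. This is $\mathrm{poly}(K,1/\varepsilon)$, because $\Lambda=O(\log(2K/\varepsilon))$. ∎

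## 5 IMPLICATION FOR TEAM-CONTROLLED MARKOV GAMES

A *team-controlled multi-adversarial Markov game* has a finite state set $\mathcal S$. At each state $s$ it has an MATG with payoffs $U_j(s,a,b)$ and stakes $W_j(s,a,b)$. The next state has law $P(\cdot\mid s,a)$, which depends on the team's joint action but not on the adversaries' actions. The discount factor is $\gamma\in[0,1)$, and the initial distribution $\rho$ has full support. Both are given in binary.

Let $U^\rho$ and $W^\rho$ be the expected discounted sums of $\sum_jU_j$ and $\sum_jW_j$. All discounted sums are normalised by the factor $1-\gamma$. As before, $R\ge1$ bounds $\sum_j\max W_j$. A stationary profile is an *additive $\varepsilon$-Markov perfect equilibrium* if no player gains more than $\varepsilon$, from any initial state, by any history-dependent deviation.

**Theorem 8.** *Consider a team-controlled multi-adversarial Markov game. Suppose expected stage payoffs, stakes and transition probabilities under product strategies can be computed exactly in polynomial time.*

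*(a) One can compute a stationary profile that satisfies (2) at every state, and satisfies (1) for $U^\rho$ and $W^\rho$ against all history-dependent deviations of a teammate. The time is polynomial in the input size, $1/\varepsilon$, $\log(R/\delta)$ and $\log(1/(1-\gamma))$.*

*(b) If the adversaries' stage payoffs lie in $[-1,1]$, an additive $\varepsilon$-Markov perfect equilibrium can be computed in time polynomial in the input size, $1/\varepsilon$ and $\log(1/(1-\gamma))$.*

*Proof.* (a) *The system.* A stationary team profile $x$ has coordinates $e=(i,s,a_i)$, so now $K=|\mathcal S|\sum_i|\mathcal A_i|$. Its discounted state distribution $d_x$ is the unique solution of

$$d(s')=(1-\gamma)\rho(s')+\gamma\sum_sd(s)P(s'\mid s,x_s). \tag{13}$$

Use one group for each pair $(j,s)$, and set

$$u_{(j,s),b}=d_x(s)U_j(s,x_s,b),\qquad w_{(j,s),b}=d_x(s)W_j(s,x_s,b),\qquad\pi_{(i,s,a_i)}=d_x(s)x_{i,s}(a_i).$$

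A vector $y$ is now a profile of stationary adversary policies. We have $u_y(x)=U^\rho(x,y)$ and $w_y(x)=W^\rho(x,y)$.

The vector $d_x$ is the stationary distribution of the chain with transition probabilities $\gamma P(s'\mid s,x_s)+(1-\gamma)\rho(s')$. These are positive, and they are polynomials in $x$ of degree at most $n$ with nonnegative coefficients.

The Markov chain tree theorem [10, Chapter 6, Lemma 3.1] states that the stationary probability of $s$ in a finite irreducible chain is $T_s/\sum_{s'}T_{s'}$. Here $T_s$ is the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on the tree's edges. This formula is a standard route to horizon-independent perturbation bounds; see [17]. It gives (C1) with $D=n|\mathcal S|$.

Let $\xi$ be the largest power of two not exceeding $\delta(1-\gamma)/(6KR)$. Since $d_x(s)\ge(1-\gamma)\rho(s)$, condition (C2) holds with

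$$\Lambda=\Big\lceil\log_2\frac1{(1-\gamma)\,\xi\,\min_s\rho(s)}\Big\rceil.$$

Solving and differentiating the linear system (13) gives (C3). The running time follows from Proposition 1 and Lemma 6.

*Adversaries.* Dividing Proposition 7(a) by $d_x(s)>0$ gives (2) at each state.

*Teammates.* Let $x'\in\mathcal X_\xi$ differ from $x$ only in teammate $i$'s policy, possibly at every state. We show that $x'$ is a linear deviation. Write $d=d_x$ and $d'=d_{x'}$. For $\tau\in[0,1]$, let $x(\tau)$ be the profile in which teammate $i$ switches to

$$x_{i,s}(\tau)=\frac{(1-\tau)d(s)x_{i,s}+\tau d'(s)x'_{i,s}}{(1-\tau)d(s)+\tau d'(s)}.$$

Substitution in (13) shows that $d_{x(\tau)}=(1-\tau)d+\tau d'$. The discounted joint distribution of states and team actions is therefore affine in $\tau$. All of $u$, $w$ and $\pi$ are linear in that distribution. So (ii) holds for the derivative $h$ of $x(\tau)$ at $\tau=0$. This derivative vanishes for the other teammates, and

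$$h_{i,s}=\frac{d'(s)}{d(s)}\,(x'_{i,s}-x_{i,s}).$$

For (i), the ratio $d'(s)/d(s)$ is the $x_{i,s}$-weighted average of the ratios $\pi_e(x')/\pi_e(x)$ with $e=(i,s,a_i)$. Hence it is at most $\lambda$. It follows that

$$\frac{|h_e|}{x_e}\le\max\Big\{\frac{\pi_e(x')}{\pi_e(x)},\frac{d'(s)}{d(s)}\Big\}\le\lambda.$$

It also follows that $x+h/\lambda$ is, at each state, a convex combination of $x$ and $x'$. Thus Proposition 7(b) applies.

For an arbitrary stationary deviation, apply (12) at every state. The plays under $x'$ and $x''$ can be coupled so that they differ by stage $t$ with probability at most $(t+1)K\xi$. Their discounted distributions therefore differ by at most $K\xi/(1-\gamma)$ in total variation. The extra error in (1) is at most $3RK\xi/(1-\gamma)\le\delta/2$.

Finally, (1) is a lower bound on $U^\rho+\varepsilon W^\rho$ after the deviation. Minimising that quantity is a discounted Markov decision problem for teammate $i$. It has a stationary optimal policy, so history-dependent deviations are covered.

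(b) Apply (a) with $W_j\equiv1$, $R=m$, uniform $\rho$, accuracy $\varepsilon'=\varepsilon/(4m|\mathcal S|)$ and $\delta=\varepsilon/(2|\mathcal S|)$.

An adversary influences neither the states nor the team's actions. By (2), it gains at most $2\varepsilon'$ from any initial state.

A teammate has a stationary best response that is optimal from all states simultaneously. Its gains from the different states are nonnegative. By (1), their average is at most $2m\varepsilon'+\delta=\varepsilon/|\mathcal S|$. Each gain is therefore at most $\varepsilon$. ∎

## 6 HARDNESS FOR PAYOFFS OF MIXED SIGN

With $W_j=|U_j|$, Theorem 2 measures error against expected absolute payoffs. This section shows that one cannot in general use absolute expected payoffs instead.

A point $\theta\in[0,1]^d$ is an *$\alpha$-KKT point* of a polynomial $Q$ if $\partial_kQ(\theta)\le\alpha$ whenever $\theta_k>0$, and $\partial_kQ(\theta)\ge-\alpha$ whenever $\theta_k<1$. Fearnley, Goldberg, Hollender and Savani [9] proved that finding such a point is CLS-complete for rational quadratic $Q$ and $\alpha>0$ given in binary.

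**Theorem 9.** *For every fixed $\varepsilon\in(0,1)$, computing a multiplicative $\varepsilon$-NE of an MATG with payoffs of both signs, given in binary, is CLS-hard. This holds even if every player has at most two actions and every adversary's payoff depends on at most two teammates.*

The reduction confines the team to an exponentially small box. Inside it the team's loss is exponentially small, so constant relative error forces exponentially small additive error. The use of copies to remove squares follows [11].

*Proof.* Rescale $Q$ and $\alpha$ so that the absolute values of the coefficients of $Q$ sum to at most $1$. We may assume $\alpha\le1$. Put $r=\alpha/8$.

*Construction.* There are $2d$ teammates with actions $\{0,1\}$. Let $x_k$ be the probability that teammate $k$ plays $1$, and put $\theta_k=(x_k-\frac12)/r$. Form $\tilde Q$ from $Q(\theta_{d+1},\dots,\theta_{2d})$ by replacing each $\theta_{d+k}^2$ with $\theta_k\theta_{d+k}$.

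For each term of $r\tilde Q$, create an adversary with a single action and that term as its payoff. The terms are multilinear in $x$, so they are mixed extensions of their values on pure profiles. Since $|\theta_k|\le1/(2r)$, their absolute values sum to at most $1/r$.

Give teammate $k$ the interval

$$[l_k,\bar l_k]=\begin{cases}[\tfrac12,\tfrac12+r]&\text{if }k>d,\\ [x_{k+d},x_{k+d}]&\text{if }k\le d.\end{cases}$$

Put $C_k=100^k/r$, and give teammate $k$ two further adversaries, its *guards*. A guard can stay out for payoff $0$, or enter. The entry payoffs of the upper and lower guard are $C_k(x_k-\bar l_k)$ and $C_k(l_k-x_k)$, respectively. These are affine in $x$ and at most $C_k$ in absolute value. The game has polynomial bit length.

Fix a multiplicative $\varepsilon$-NE. Suppose a guard has entry payoff $p$ and enters with probability $v$. If $p<0$, then $v|p|\le\varepsilon v|p|$, so $v=0$. If $p>0$, then $(1-v)p\le\varepsilon vp$, so $v\ge\frac12$.

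*Every $x_k$ lies in its interval.* Suppose not. Let $k$ be the largest index for which $x_k$ is at distance $\Delta>0$ from its interval. By maximality of $k$, this interval lies in $[\frac12,\frac34]$.

The guards of larger indices receive $0$, and their payoffs do not depend on $x_k$. One guard of $k$ enters with probability $v\ge\frac12$ and receives $vC_k\Delta$. The other stays out. At any profile, all remaining adversaries have total absolute payoff at most

$$\frac1r+2\sum_{k'<k}C_{k'}\le0.03\,C_k.$$

Thus $|U(x,y)|\le vC_k\Delta+0.03\,C_k$.

Let teammate $k$ switch to the pure action on the far side of its interval. Then $x_k$ moves by at least $\Delta+\frac14$, and the team's loss falls by at least

$$vC_k\big(\Delta+\tfrac14\big)-0.06\,C_k\ \ge\ vC_k\Delta+0.065\,C_k\ >\ |U(x,y)|.$$

This contradicts the equilibrium condition.

*Recovering a KKT point.* We now have $\theta_k=\theta_{k+d}\in[0,1]$ for all $k\le d$. Write $\theta=(\theta_1,\dots,\theta_d)$. Every guard receives $0$, so $|U(x,y)|=r|Q(\theta)|\le r$. Each teammate's gap is therefore at most $r$.

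Each $x_k$ can move by $\frac14$ in either direction, and $U$ is affine in $x_k$. Hence $|\partial U/\partial x_k|\le4r$ for all $k$. Add the derivatives for teammates $k$ and $k+d$. The contributions of the guards of $k$ cancel, which leaves

$$\big|\partial_kQ(\theta)+C_{k+d}(v^+-v^-)\big|\le8r=\alpha.$$

Here $v^+$ and $v^-$ are the entry probabilities of the upper and lower guard of $k+d$. We have $v^+=0$ if $\theta_k<1$, and $v^-=0$ if $\theta_k>0$. So $\theta$ is an $\alpha$-KKT point of $Q$. ∎

## 7 CONCLUSIONS AND FUTURE WORK

One-signed MATGs with efficiently computable expectations admit a multiplicative FPTAS for Nash equilibria. Its running time is polynomial in the numbers of teammates and adversaries and in the bit length of the payoffs. With mixed signs, constant relative error is already CLS-hard. The same algorithm handles team-controlled Markov games in time polylogarithmic in the effective horizon, because multiplicative changes of policy have a bounded relative effect on state frequencies.

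The results have three limitations. Adversaries play only approximate best responses, but teammates may put small probability on poor actions, so the equilibria need not be well supported. The Markov theorem does not allow adversaries to affect transitions. Finally, the constants are not optimised, and we have not evaluated the algorithm experimentally. A comparison with the gradient method of [14] on search games with rare events is a natural next step.

## REFERENCES

[1] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. 2021. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. *Journal of Machine Learning Research* 22.

[2] I. Anagnostides, F. Kalogiannis, I. Panageas, E.-V. Vlatakis-Gkaragkounis, and S. McAleer. 2023. Algorithms and Complexity for Computing Nash Equilibria in Adversarial Team Games. In *EC*. arXiv:2301.02129.

[3] I. Anagnostides, I. Panageas, T. Sandholm, and J. Yan. 2026. The Computational Complexity of Team Zero-Sum Games. arXiv:2606.16139.

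[4] Approximating the Values of Concurrent Stochastic Games in Polynomial Time. 2026. Preprint, arXiv:2612.28612.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. 2026. The Complexity of Min-Max Optimization for Quadratic Polynomials. arXiv:2606.17000.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. 2011. On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming. *SIAM Journal on Optimization* 21(4).

[7] C. Daskalakis. 2013. On the Complexity of Approximating a Nash Equilibrium. *ACM Transactions on Algorithms* 9(3).

[8] G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos. 2026. The Complexity of Computing Coarse Correlated Equilibria in Markov Games with a Single Controller. arXiv:2607.10897.

[9] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. 2024. The Complexity of Computing KKT Solutions of Quadratic Programs. In *STOC*.

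[10] M. I. Freidlin and A. D. Wentzell. 1984. *Random Perturbations of Dynamical Systems*. Springer.

[11] A. Hollender, G. Maystre, and S. G. Nagarajan. 2025. The Complexity of Two-Team Polymatrix Games with Independent Adversaries. In *ICLR*. arXiv:2409.07398.

[12] F. Kalogiannis, I. Anagnostides, I. Panageas, E.-V. Vlatakis-Gkaragkounis, V. Chatziafratis, and S. Stavroulakis. 2023. Efficiently Computing Nash Equilibria in Adversarial Team Markov Games. In *ICLR*. arXiv:2208.02204.

[13] C. Karcher. 2021. Logspace Sequential Quadratic Programming for Design Optimization. arXiv:2105.14441.

[14] P. Maddila, R. Sabbadin, and M. Vinyals. 2026. Efficiently Computing Approximate Nash Equilibria in Multi-Adversarial Team Games. In *AAMAS*. doi:10.65109/TBAX6220.

[15] J. B. Orlin, A. P. Punnen, and A. S. Schulz. 2004. Approximate Local Search in Combinatorial Optimization. *SIAM Journal on Computing* 33(5).

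[16] T. Parthasarathy and T. E. S. Raghavan. 1981. An Orderfield Property for Stochastic Games When One Player Controls Transition Probabilities. *Journal of Optimization Theory and Applications* 33.

[17] E. Solan. 2003. Continuity of the Value of Competitive Markov Decision Processes. *Journal of Theoretical Probability* 16.

[18] B. von Stengel and D. Koller. 1997. Team-Maxmin Equilibria. *Games and Economic Behavior* 21.

[19] Y. Ye. 1998. On the Complexity of Approximating a KKT Point of Quadratic Programming. *Mathematical Programming* 80.
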